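\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\DD}{D}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\iB}{\mathcal B}
\newcommand{\iL}{\mathcal L}
\newcommand{\iN}{\mathcal N}
\newcommand{\iX}{\mathcal X}
\newcommand{\iY}{\mathcal Y}
\newcommand{\iZ}{\mathcal Z}
\newcommand{\ve}{\mathbf e}
\newcommand{\vh}{\mathbf h}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vz}{\mathbf z}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Random Coding and Expurgated Exponents for Terminated Time Invariant Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
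\maketitle

\begin{abstract}
For every fixed rate $b/n<1$ we construct time invariant linear encoders of growing memory, used in terminated frames of length subexponential in the memory. On channels with distinct rows, and for uniform input, they attain Forney's exponent from the cutoff rate upwards. Below the cutoff rate they attain the larger expurgated exponent on every binary input channel. The codes do not depend on the channel, and for frames not much longer than the memory the first exponent is reached with a universal decoder. The encoders are catastrophic, so termination is essential. For fixed memory and long branches the same idea improves the exponent that Farkas obtained for memory~1.
\end{abstract}

\section{Introduction}

The error probability of good trellis codes over a discrete memoryless channel (DMC) decays exponentially in the memory. The random coding exponent goes back to Yudkin and Viterbi, see \cite{Viterbi,Forney}; following \cite{Farkas} we call it Forney's exponent. Viterbi and Odenwalder \cite{VO} improved it below the cutoff rate by expurgation, for symmetric binary input channels. Both proofs draw a fresh encoder at each time instant, and so does Merhav's analysis of typical codes \cite{Merhav}.

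Less is known when the encoder is kept fixed. S\'eguin \cite{Seguin} gave a random coding bound for rate $1/n$. Shulman and Feder \cite{SF} bounded the first error event probability of time invariant convolutional codes with $b$ inputs. Their exponent beats that of block codes for $b>1$, and reaches Forney's in the limit $b\to\infty$. Zigangirov's free distance bound \cite{Zig} likewise needs long branches.

The starting point of this paper is Farkas \cite{Farkas}. From a packing lemma for asynchronous multiple access channels \cite{CFK} he derived a universal error exponent for time invariant trellis codes of memory 1, with branch length tending to infinity and frames consisting of a fixed number of branches. He left open larger memories, and the conjecture that time invariant codes achieve Forney's exponent.

We keep the terminated frames of \cite{Farkas} and go beyond the conjecture in two ways. Our main theorem concerns linear encoders with any fixed number of inputs and outputs, binary rate $1/2$ included. Moreover, at low rates it gives the expurgated exponent on all binary input channels, symmetric or not, for the maximal error probability.

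The idea is to give two parts of the memory different tasks. A negligible part is spent on an inner convolutional code, which only has to keep the list of plausible paths as short as a random code would. The rest multiplies the message by a random irreducible polynomial, which strikes the wrong paths from the list. The list does not depend on that polynomial, so recurring branches cause no difficulty. The structure itself is that of the CRC-aided convolutional codes used at short blocklengths \cite{Lou,Yang}, and testing by a random irreducible polynomial is Rabin's fingerprinting \cite{Rabin}. The main work is a packing lemma for the inner code. The resulting encoders are catastrophic. We allow any frame length subexponential in the memory, but claim nothing for the unterminated transmission considered in \cite{SF}.

Section \ref{SecKnown} fixes the model and recalls the exponents to be compared. Section \ref{SecMain} states and proves the main theorem. Section \ref{SecGen} treats other input distributions, and then the regime of \cite{Farkas}, with fixed memory and long branches. In that regime the conjecture is obtained for every DMC and every memory.

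\section{Model and Known Results}\label{SecKnown}

\subsection{Notation and definitions}

We write $[l]=\{1,\dots,l\}$ and $|u|^+=\max\{u,0\}$, and take $\log$ and $\exp$ to base 2. The empirical conditional entropy of $\vx$ given $\vz$ is $\hat\HH(\vx|\vz)$. Standard facts on types \cite{CK} are used without comment. All alphabets are finite, and $\F$ is the field with $q$ elements.

\begin{Def}\label{DefCode}
A \emph{time invariant trellis code} with memory $a$, branch length $n$, rate $R$ and frame length $K>a$ sends the branches
\[
x_t=f(m_t,m_{t-1},\dots,m_{t-a})\in\iX^n,\qquad 0\le t<K,
\]
where each $m_t$ lies in an alphabet of size $Q=2^{nR}$. The messages $m_0,\dots,m_{K-a-1}$ are independent and uniform, and $m_t=0$ for $t\ge K-a$. The initial state $\sigma=(m_{-a},\dots,m_{-1})$ is a fixed synch word known to the receiver. The code is \emph{convolutional} if $m_t\in\F^b$, $\iX=\F^s$, $1\le b<ns$, and $f$ is $\F$-linear.
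\end{Def}

The usual codes of rate $b/n$ have $s=1$. We denote by $P_e$ the probability that some message of the frame is decoded wrongly, and by $P_{\max}$ the maximum of this probability over the message sequences. The effective rate is $R(1-a/K)$.

\begin{Rem}
In \cite{Farkas} the register starts filled with a special symbol meaning ``no message''. The number of these symbols still present tells how much of $\sigma$ should be in the register. Hence our codes are time invariant in that sense too.
\end{Rem}

\subsection{The known exponents}

For a channel $W:\iX\to\iZ$ and an input distribution $P$, Gallager's function is
\[
E_0(\rho,P)=-\log\sum_z\Big(\sum_xP(x)W(z|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\]
For the uniform distribution $U$ put $E_0(\rho)=E_0(\rho,U)$ and $I=\I(U,W)=E_0'(0)$. For $R<I$, Forney's exponent with uniform input is
\[
E_F(R)=\sup\{E_0(\rho):0<\rho\le1,\ \rho R<E_0(\rho)\}.
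\]
Since $E_0$ is concave and $E_0(0)=0$,
\begin{equation}\label{EqMin}
\sup\{\rho R:0<\rho\le1,\ \rho R<E_0(\rho)\}=\min\{R,E_F(R)\},
\end{equation}
and this equals $E_F(R)$ when $R$ is at least the cutoff rate $E_0(1)$.

For $\iX=\F^s$ define
\begin{align*}
\beta(d)&=\max_x\sum_z\sqrt{W(z|x)W(z|x+d)},\qquad
E_x(\rho)=-\rho\log\frac1{|\iX|}\sum_{d\in\iX}\beta(d)^{1/\rho},\\
E_{VO}(R)&=\sup\{\rho R:\rho\ge1,\ \rho R<E_x(\rho)\},\qquad R<E_x(1).
\end{align*}
Call $W$ \emph{matched} if the sum defining $\beta(d)$ does not depend on $x$. Every binary input channel and every additive noise channel is matched. For matched channels $E_x(1)=E_0(1)$, and $E_{VO}$ is the expurgated exponent of \cite{VO}. It exceeds $E_F(R)=E_0(1)$ for all $R<E_0(1)$, because $E_x$ is then strictly increasing. For binary input,
\[
E_{VO}(R)=\frac{R\log\beta(1)}{\log(2^{1-R}-1)}.
\]

The exponent displayed in \cite{Farkas} is for a Z-channel $W$ fed with the sum of two binary inputs $X,Y$ of distribution $P^*$. Put $\bar P(x,y,z)=P^*(x)P^*(y)W(z|x\oplus y)$. Normalized to the branch length and rate of Definition \ref{DefCode}, it is
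\begin{equation}\label{EqFarkas}
\min\Big[2\DD(V_1\|\bar P)+(l-2)\DD(V_{12}\|\bar P)
+\big|2\I_{V_1}(X\wedge Z|Y)+(l-2)\I_{V_{12}}(X\wedge Y\wedge Z)-(l-1)R\big|^+\Big].
\end{equation}
The minimum is over $2\le l\le K+1$ and over $V_1,V_{12}$ with both input marginals equal to $P^*$. Here $\I(X\wedge Y\wedge Z)=\HH(X)+\HH(Y)+\HH(Z)-\HH(X,Y,Z)$.

\section{The Improved Result}\label{SecMain}

\begin{Thm}\label{ThmMain}
Fix $q,s,n,b$ with $1\le b<ns$ and an output alphabet $\iZ$. Let $\iX=\F^s$ and $R=\frac bn\log q$. There is a sequence $\kappa_a\to\infty$ with the following property. For any frame lengths $K=K(a)>a$ with $\log K=o(a)$, there is one sequence of time invariant convolutional codes of memory $a\to\infty$ such that the following hold for every $W:\iX\to\iZ$.
\begin{enumerate}
\item[(i)] If $R<I$ and $K\le\kappa_aa$ for all large $a$, then a decoder not depending on $W$ achieves
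\begin{equation}\label{EqMain}
\liminf_{a\to\infty}-\frac1{na}\log P_e\ge\min\{R,E_F(R)\}.
\end{equation}
The right side is $E_F(R)$ if $R\ge E_0(1)$.
\item[(ii)] If $R<I$ and the rows of $W$ are distinct, then maximum likelihood (ML) decoding achieves \eqref{EqMain} without the condition $K\le\kappa_aa$.
\item[(iii)] If $R<E_x(1)$ and the rows of $W$ are distinct, then ML decoding achieves
\[
\liminf_{a\to\infty}-\frac1{na}\log P_{\max}\ge E_{VO}(R).
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
On a matched channel with distinct rows, (ii) and (iii) give at least $E_F(R)$ for all $R<I$, and strictly more below the cutoff rate. For example, on the Z-channel of \cite{Farkas}, with crossover probability $0.101$, they give $0.650$ at rate $1/2$ and $0.718$ at rate $1/3$, while $E_F=0.602$. Suppose that uniform input maximizes Gallager's function for all $\rho$, that $E_0(1)<R<I$ and that $K/a\to\infty$. Then no trellis code, time varying or not, has an exponent larger than $E_F(R)$ \cite[Sec.~5.4]{VitOm}, so \eqref{EqMain} is best possible.
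\end{Rem}

\subsection{Two lemmas on the inner code}

Put $n'=ns-b$ and write a branch as $x_t=(w_t,y_t)\in\F^b\times\F^{n'}$. Let $A_0,A_1,\dots$ be independent uniform $b\times n'$ matrices over $\F$. The \emph{syndrome} of a finite word $(x_0,x_1,\dots)$ is the word of the same length with entries
\[
y_t-\sum_{i=0}^tw_{t-i}A_i.
\]
Suppose two words have the same syndrome and agree before time $t$. By linearity, their restrictions to any interval starting at $t$, regarded as words starting at time 0, also have the same syndrome.

Fix an integer $j$. A \emph{segment} consists of $j$ branches. It is an element of $\Sigma=\iX^N$, where $N=nj$. Put $T=q^{n'j}=|\Sigma|/Q^j$. Let $M_r^*$ be the largest number of words with a common syndrome in a product $\iL_1\times\dots\times\iL_r$, over all sets $\iL_i\subset\Sigma$ with $|\iL_i|\le T$.

The proof of the packing lemma adapts Furstenberg's method for intersections of Cantor sets \cite{Furst}, see also \cite{Austin}. A large intersection is turned into a stationary process, which then contradicts an estimate valid for almost every parameter.

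\begin{Lem}[Packing lemma]\label{LemPack}
For every $j$, almost surely $\frac1r\log M_r^*\to0$ as $r\to\infty$.
\end{Lem}

\begin{IEEEproof}
Let $\Omega$ be the finite set of pairs $(\vx,\iL)$ with $\vx\in\iL\subset\Sigma$ and $|\iL|\le T$. For $\omega=((\vx_i,\iL_i))_{i\in[l]}\in\Omega^l$, let $M_l(\omega)\ge1$ count the words of $\iL_1\times\dots\times\iL_l$ having the same syndrome as $(\vx_1,\dots,\vx_l)$.

\emph{Step 1: a fixed $\omega$.} Consider a nonzero word of $lj$ branches whose first nonzero branch is at time $t$. If $w_t=0$, its syndrome is nonzero. Otherwise, entry $t+u$ of the syndrome is $-w_tA_u$ plus a function of $A_0,\dots,A_{u-1}$. The syndrome then vanishes with probability $q^{-n'(lj-t)}$.

At most $T^{l-i+1}$ words of the product first differ from $(\vx_1,\dots,\vx_l)$ in segment $i$. By the above, each has the same syndrome with probability at most $T^{-(l-i)}$. Hence $\E M_l(\omega)\le1+lT$.

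\emph{Step 2: all stationary processes.} Let $\pi$ be a positive distribution on $\Omega^k$ with rational values. There are countably many pairs $(k,\pi)$. By Step 1, Markov's inequality and the Borel--Cantelli lemma, almost surely each pair satisfies
\[
\sum_\omega\pi^{l/k}(\omega)M_l(\omega)\le l^3
\]
for all large multiples $l$ of $k$. Fix matrices with this property.

Consider a stationary process on $\Omega$ with marginals $\lambda_l$ and entropy rate $\bar H$. For $l$ as above, Jensen's inequality gives
\[
\frac1l\E_{\lambda_l}\log M_l\le\frac{\DD(\lambda_l\|\pi^{l/k})+3\log l}l
=\frac{\HH(\lambda_k)+\DD(\lambda_k\|\pi)}k-\frac{\HH(\lambda_l)}l+\frac{3\log l}l.
\]
Let $l\to\infty$, then $\pi\to\lambda_k$, then $k\to\infty$. As $\HH(\lambda_l)/l\to\bar H$, every stationary process satisfies
\begin{equation}\label{EqStat}
\inf_l\frac1l\E_{\lambda_l}\log M_l=0.
\end{equation}

\emph{Step 3: the worst case.} Suppose that $\log M_r^*\ge\varepsilon r$ for some $\varepsilon>0$ and infinitely many $r$. For such $r$, take sets $\iL_i$ and a syndrome attaining $M_r^*$. Let $(X_1,\dots,X_r)$ be uniform on the corresponding words. Put $\omega_i=(X_i,\iL_i)$ and $H_t=\HH(X_1,\dots,X_t)$.

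Given $X_1,\dots,X_t$, all possible values of the next $l$ segments have the same syndrome. Therefore
\[
H_{t+l}-H_t\le\E\log M_l(\omega_{t+1},\dots,\omega_{t+l}).
\]
Since $0\le H_{t+1}-H_t\le\log T$, summation gives
\[
\sum_{t=0}^{r-l}\E\log M_l(\omega_{t+1},\dots,\omega_{t+l})\ge lH_r-2l^2\log T\ge l\varepsilon r-2l^2\log T.
\]
Let $\lambda_l^{(r)}$ be the law of $(\omega_{t+1},\dots,\omega_{t+l})$ when $t$ is uniform on $\{0,\dots,r-l\}$. Along a subsequence of $r$ these laws converge for every $l$. The limits $\lambda_l$ are consistent and shift invariant, and $\E_{\lambda_l}\log M_l\ge l\varepsilon$ for all $l$. This contradicts \eqref{EqStat}.
\end{IEEEproof}

We use the lemma in a weighted form. For $f:\Sigma\to[0,\infty)$ put
\[
\|f\|=\max f+\frac1T\sum_{\vx\in\Sigma}f(\vx).
\]
If $M_r^*\le2^r$ and $\Phi\subset\Sigma^r$ is the set of words with a given syndrome, then for all nonnegative $f_1,\dots,f_r$
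\begin{equation}\label{EqWeighted}
\sum_{(\vx_1,\dots,\vx_r)\in\Phi}\ \prod_{i=1}^rf_i(\vx_i)\le\prod_{i=1}^r2\|f_i\|.
\end{equation}
To see this, order $\Sigma$ by decreasing $f_i$ and cut it into groups of size $T$. The maximum of $f_i$ on a group is at most its average on the preceding group. So the group maxima sum to at most $\|f_i\|$. Each product of groups contains at most $2^r$ words of $\Phi$, and \eqref{EqWeighted} follows.

The second lemma is needed for parts (ii) and (iii). It says that the weight of an inner codeword grows linearly with its duration.

\begin{Lem}\label{LemSlope}
There is $c>0$, depending only on $q$ and $b$, such that for all large $\mu$ the following holds with probability at least $3/4$. For every sequence $(w_t)_{t\in\mathbb Z}$ in $\F^b$ with $w_0\ne0$, more than $c\mu$ of the branches
$(w_t,\sum_{i=0}^\mu w_{t-i}A_i)$, $-\mu\le t\le2\mu$, are nonzero.
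\end{Lem}

\begin{IEEEproof}
We keep only the first parity coordinate. It equals $\langle U_t,\vh\rangle$, where $U_t=(w_t,\dots,w_{t-\mu})$ and $\vh$ is a uniform vector. Put $\xi_t=(w_t,\langle U_t,\vh\rangle)\in\F^{b+1}$.

Call a word of length $l$ over $\F^{b+1}$ \emph{sparse} if at most $\theta l$ of its letters are nonzero. Choose $0<\theta\le1/32$ so small that for every $l$ there are at most $2^{l/16}$ sparse words. Put $c=\theta/2$. Suppose that $w_0\neq0$ and that at most $c\mu$ of $\xi_{-\mu},\dots,\xi_{2\mu}$ are nonzero. Let $d$ be the rank of $U_0,\dots,U_{2\mu}$.

\emph{Case $d>\mu/4$.} The sparse word $(\xi_{-\mu},\dots,\xi_{2\mu})$ determines $d$ independent linear equations that $\vh$ satisfies. So this case occurs with probability at most $2^{(3\mu+1)/16-\mu/4}$, which tends to 0.

\emph{Case $d\le\mu/4$.} Take a nontrivial relation $\sum_{i=0}^d\alpha_iU_i=0$ and put $v_t=\sum_i\alpha_iw_{t+i}$. Then $v_t=0$ for $-\mu\le t\le0$. We claim that this persists up to $t=2\mu-2d$. Otherwise let $t_0\le2\mu-2d$ be the first positive time with $v_{t_0}\ne0$. The $d+1$ vectors
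\[
(v_t,\dots,v_{t-\mu})=\sum_i\alpha_iU_{t+i},\qquad t_0\le t\le t_0+d,
\]
have their last nonzero entries in different positions, so they are independent. They lie in the span of $U_0,\dots,U_{2\mu}$, which is a contradiction.

Remove the zero coefficients at both ends of $\alpha$. The resulting recurrence governs $w$ on an interval containing $[-\mu+d,2\mu-2d]$. Its order is positive because $w_0\ne0$, and it can be run in both directions. So on that interval $w$ agrees with a nonzero sequence $\tilde w$ satisfying a linear recurrence with scalar coefficients on all of $\mathbb Z$.

Let $k\le d$ be the least order of such a recurrence for $\tilde w$. By minimality its end coefficients are nonzero, so a solution that vanishes at $k$ consecutive times is zero. This has two consequences.
\begin{itemize}
\item Any $k$ consecutive vectors $\tilde U_t=(\tilde w_t,\dots,\tilde w_{t-\mu})$ are independent. A relation among them would give a combination of $k$ consecutive shifts of $\tilde w$ that vanishes at $\mu+1\ge k$ consecutive times. It would vanish everywhere, contrary to minimality.
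\item Given $k$, any $2k$ consecutive terms determine $\tilde w$. Indeed, the difference of two candidates satisfies a recurrence of order $2k$ with nonzero end coefficients.
\end{itemize}

We have $U_t=\tilde U_t$ on $[d,2\mu-2d]$, and this interval contains at least $\mu/(4k)$ disjoint intervals of length $2k$. On one of them, $\xi$ has at most $4ck=2k\theta$ nonzero letters, so it is sparse there. It has at least one nonzero letter there, so $k\ge1/(2\theta)\ge16$. By the two consequences, this sparse word alone determines $k$ independent equations that $\vh$ satisfies. Hence this case has probability at most $\sum_{k\ge16}2^{k/8-k}<1/8$.
\end{IEEEproof}

\subsection{The code}

By Lemma \ref{LemPack}, for each $j$ there is $r_0(j)\geq 1$ such that $\Pr\{M_r^*\le2^r\}\ge3/4$ for all $r\ge r_0(j)$. For large $a$, let $j$ be the largest integer with $jr_0(j)\le\sqrt a$. Then $j\to\infty$. Put
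\begin{gather*}
K^*=\max\{K,a^2\},\qquad r=\Big\lceil\tfrac1j\sqrt{a\log K^*}\Big\rceil,\qquad\mu=rj,\qquad\nu=a-\mu,\\
\Delta=2+(N+1)^{|\iX||\iZ|},\qquad
\delta=\max\Big\{\frac{\log(2\Delta)}j,\frac{\log K^*}\mu,\frac\mu a\Big\},\qquad\kappa=\delta^{-1/2}.
\end{gather*}
Then $\delta\to0$, $\kappa\to\infty$ and $\delta\kappa\to0$. Define $\kappa_a$ as the value of $\kappa$ for $K^*=a^2$. Since $\kappa_a\le\sqrt a$, the condition $K\le\kappa_aa$ implies $\kappa=\kappa_a$. Fix $A_0,\dots,A_\mu$ satisfying both $M_r^*\le2^r$ and the conclusion of Lemma \ref{LemSlope}.

Identify $\F^b$ with the field $\F_Q$. Let $g(D)=\sum_{i=0}^\nu g_iD^i$ be monic and irreducible over $\F_Q$. The encoder is
\begin{equation}\label{EqEnc}
w_t=\sum_{i=0}^\nu g_im_{t-i},\qquad x_t=\Big(w_t,\sum_{i=0}^\mu w_{t-i}A_i\Big).
\end{equation}
It is $\F$-linear and time invariant, with memory $a$.

For now let $g$ and $\sigma$ be independent and uniformly chosen. We have $w_t=0$ for $t\ge K-\mu$. As $g$ is monic, the map from $(m_t)_{-a\le t<K-a}$ to $\vw=(w_t)_{-\mu\le t<K-\mu}$ is triangular and bijective. Hence $\vw$ is uniform, and the triple formed by $\vw$, the channel input $\vx$ and the output $\vz$ is independent of $g$.

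A \emph{candidate} is any $\vw'\ne\vw$ that agrees with $\vw$ at negative times. Its inner codeword, given by the second equation of \eqref{EqEnc}, is denoted by $\vx'$. A candidate comes from a message sequence exactly when $g$ divides the polynomial $\sum_t(w'_t-w_t)D^t$. There are at least $Q^\nu/(2\nu)$ choices of $g$, and at most $K/\nu$ of them divide this polynomial. Thus for each candidate
\begin{equation}\label{EqHash}
\Pr\{g\text{ divides }\vw'-\vw\mid\vw,\vz\}\le2KQ^{-\nu}.
\end{equation}

A \emph{block} is a time interval $[(l-1)\mu,l\mu)$ with $1\le l\le\lfloor K/\mu\rfloor-1$. It consists of $r$ segments. After the last block there remain fewer than $2\mu$ branches, and fewer than $\mu$ free symbols $w_t$. The \emph{error pattern} of a candidate is the set $S$ of blocks on which $\vx'\ne\vx$. On the other blocks $\vw'=\vw$. We always write $L=\mu|S|$. There are at most $K^{L/\mu}\le2^{\delta L}$ sets of at most $L/\mu$ blocks.

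Fix a set $S$ of blocks and all symbols of $\vw$ outside $S$. Given the earlier symbols, the output on a block ranges bijectively over the words with a certain syndrome. Applying \eqref{EqWeighted} to the blocks of $S$, from last to first, gives
\begin{equation}\label{EqSum}
\sum_{\vw_S}\ \prod_if_i(\vx_i)\le\prod_i2\|f_i\|,
\end{equation}
where $i$ runs over the $L/j$ segments in $S$.

Finally, a candidate with error pattern $S$ satisfies
\begin{equation}\label{EqDist}
|\{t:x'_t\ne x_t\}|\ge cL/5.
\end{equation}
Indeed, $x'_t\ne x_t$ forces $w'_u\ne w_u$ for some $u\in[t-\mu,t]$. By Lemma \ref{LemSlope}, each block of $S$ therefore has at least $c\mu$ differing branches within distance $2\mu$. Each branch is counted at most five times.

\subsection{Proof of Theorem \ref{ThmMain}}

\emph{Step 1: a universal score.} For $\eta\ge0$ define, on a segment and on a set of blocks respectively,
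\[
\gamma_\eta(\vx_i,\vz_i)=\exp\Big(N\big|\hat\HH(\vx_i|\vz_i)-\log|\iX|+R+\eta\big|^+\Big),\qquad
\Gamma_{S,\eta}(\vx,\vz)=\prod_{i\text{ in }S}\gamma_\eta(\vx_i,\vz_i).
\]
Write $\Gamma_S=\Gamma_{S,0}$. Since $T=\exp(N(\log|\iX|-R))$, we have
\[
\|1/\gamma_0(\cdot,\vz_i)\|\le1+\sum_{\vx_i\in\Sigma}\exp(-N\hat\HH(\vx_i|\vz_i))\le\Delta.
\]
Apply \eqref{EqSum} for each choice of the symbols after the last block. For all $\vw$, $\vz$ and $\tau>0$ this gives
\begin{equation}\label{EqList}
|\{\text{candidates with error pattern }S\text{ and }\Gamma_S(\vx',\vz)\le\tau\}|\le Q^\mu2^{\delta L}\tau.
\end{equation}

Next we show that, for $\rho>0$, the transmitted word satisfies
\begin{equation}\label{EqMoment}
\E\,\Gamma_{S,\eta}(\vx,\vz)^\rho\le2^{\delta L}\qquad\text{if}\quad\rho(R+\eta)\le\min\{R,E_0(\rho)\}.
\end{equation}
This is a guessing moment bound in the spirit of \cite{Arikan}. For a joint distribution $V$ on $\iX\times\iZ$, two applications of the log-sum inequality give
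\begin{align*}
&\DD(V\|U\times W)+\rho\big(\log|\iX|-\HH_V(X|Z)\big)\\
&\qquad=(1+\rho)\sum_{x,z}V(x,z)\log\frac{V(x|z)}{U(x)W(z|x)^{1/(1+\rho)}}-\HH_V(Z)\ \ge\ E_0(\rho).
\end{align*}
Let $\varphi(\vx_i)=\sum_{\vz_i}W^N(\vz_i|\vx_i)\gamma_\eta(\vx_i,\vz_i)^\rho$. Summing over joint types and using $\rho(R+\eta)\le E_0(\rho)$, we find that the average of $\varphi$ over $\Sigma$ is at most $1+(N+1)^{|\iX||\iZ|}$. Also $\max\varphi\le2^{N\rho(R+\eta)}\le Q^j$. Hence $\|\varphi\|\le Q^j\Delta$. As $\vw_S$ is uniform on $Q^L$ values, \eqref{EqSum} proves \eqref{EqMoment}.

\emph{Step 2: short patterns, and the choice of $g$ and $\sigma$.} Call $S$ \emph{short} if $L\le\kappa a$, and \emph{long} otherwise. The empty pattern is short. Let $\iN$ be the event that some other message sequence has a short error pattern $S$ and satisfies $\Gamma_S(\vx',\vz)\le\Gamma_S(\vx,\vz)$.

Let $0<\rho\le1$ and $\rho R<E_0(\rho)$. Combine \eqref{EqHash}, \eqref{EqList}, the inequality $\min\{1,u\}\le u^\rho$ and \eqref{EqMoment}. Averaged over $g$ and $\sigma$,
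\begin{equation}\label{EqShort}
\Pr\iN\le\sum_{S\text{ short}}\E\big(2KQ^{\mu-\nu}2^{\delta L}\Gamma_S(\vx,\vz)\big)^\rho
\le2KQ^{\mu-\rho\nu}2^{3\delta\kappa a}=\exp(-na\rho R+o(a)).
\end{equation}

To fix $g$ and $\sigma$ independently of $W$, consider two families of counts.
\begin{itemize}
\item For each joint type of $(\vx,\vz)$, the number of pairs of a message sequence and an output that have this type and lie in $\iN$.
\item For each type on $\iX$, the number of nonzero multiples of $g$, of degree below $K-\mu$, whose inner codeword has this type.
\end{itemize}
There are at most $2J$ counts, where $J=(nK+1)^{|\iX||\iZ|}=2^{o(a)}$, and none involves $W$. By Markov's inequality, some $(g,\sigma)$ makes every count at most $3J$ times its mean. We fix such a pair.

For each $W$, the probability of $\iN$ is a linear combination of the first family with nonnegative coefficients. So $\Pr\iN\le\exp(-na\rho R+o(a))$ for the fixed code, for every $W$ and every admissible $\rho$.

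If $K\le\kappa_aa$, all patterns are short. The decoder that minimizes $\prod_i\gamma_0(\vx_i,\vz_i)$, the product being over the segments of all blocks, then errs only on $\iN$. Together with \eqref{EqMin}, this proves (i).

\emph{Step 3: long patterns.} Here the outer code is not used. That short lists and large distance together give reliable decoding was shown for $q$-ary symmetric channels by Pernice, Sprumont and Wootters \cite{PSW}. We need an exponential bound for general channels, and get it from the Loomis--Whitney inequality for product measures \cite{Finner}. This states that if $\iB$ is an event in a product of $k$ probability spaces, and $\iB^{(u)}$ is obtained from $\iB$ by letting coordinate $u$ vary freely, then $(\Pr\iB)^{k-1}\le\prod_{u}\Pr\iB^{(u)}$.

We choose constants depending on $W$ but not on $a$. The rows of $W$ are distinct, so there is $\beta_*\in(0,1)$ with $\beta(d)\le\beta_*$ for all $d\ne0$. Since $R<I$, there are $\eta,\rho_0>0$ with $\rho_0(R+\eta)\le\min\{R,E_0(\rho_0)\}$. By uniform continuity of conditional entropy, there is $k\geq 2$ such that, for $N\ge k$, changing at most $\lceil N/k\rceil$ letters of $\vz_i$ changes $\hat\HH(\vx_i|\vz_i)$ by at most $\eta$. Put $\zeta=-c\log\beta_*/(12k)>0$. Call a word $\vx$ \emph{plausible on $S$} if $\Gamma_{S,\eta}(\vx,\vz)\le2^{\zeta L}$.

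Let two codewords $\vx,\vx'$ have error pattern $S$. Say that $\vx$ \emph{beats} $\vx'$ in either of the following cases.
\begin{itemize}
\item $S$ is short and $\Gamma_S(\vx,\vz)<\Gamma_S(\vx',\vz)$.
\item $S$ is long, $\vx$ is plausible on $S$, and $\vx'$ is either not plausible on $S$ or has strictly smaller likelihood on $S$.
\end{itemize}
Two codewords cannot beat each other. Consider the decoder that outputs a codeword beating all others, if there is one. ML decoding minimizes $P_e$, so it suffices to bound the error of this decoder. Short patterns contribute $\Pr\iN$.

Let $S$ be long. By \eqref{EqMoment}, the transmitted word fails to be plausible on $S$ with probability at most $2^{-(\rho_0\zeta-\delta)L}$.

Now fix $\vw$ and a candidate with pattern $S$. Let $\iB$ be the event that $\vx'$ is plausible on $S$ and has likelihood on $S$ at least that of $\vx$. By \eqref{EqDist}, for large $a$ the two words differ inside $S$ in at least $cL/5-2\mu\ge cL/6$ letters. The Bhattacharyya bound gives $\Pr\iB\le\beta_*^{cL/6}=2^{-2k\zeta L}$.

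Group the output letters into $k$ independent classes according to their position modulo $k$. Changing one class changes at most $\lceil N/k\rceil$ letters in each segment. So every $\iB^{(u)}$ is contained in the event $\Gamma_S(\vx',\vz)\le2^{\zeta L}$. Therefore
\[
\Pr\iB=(\Pr\iB)^{1/k}(\Pr\iB)^{1-1/k}\le2^{-2\zeta L}\Pr\{\Gamma_S(\vx',\vz)\le2^{\zeta L}\}.
\]
By \eqref{EqList}, the sum of the right side over all candidates with pattern $S$ is at most $Q^\mu2^{-(\zeta-\delta)L}$.

We have $\mu\le\delta L$, and at most $2^{\delta L}$ patterns have a given $L$. Hence for large $a$ all long patterns together contribute at most $\exp(-\rho_0\zeta\kappa a/2)$. This holds for every $g$ when $\sigma$ is uniform. For our fixed $\sigma$ the contribution is at most $Q^a$ times as large. Since $\kappa\to\infty$, it still decays faster than any exponential in $a$. This proves (ii).

\emph{Step 4: expurgation.} For a word $\ve$, let $\beta(\ve)$ be the product of $\beta$ over its letters. Let $\rho\ge1$ and $\rho R<E_x(\rho)$. By continuity there is $\rho'>\rho$ with $\rho'R\le E_x(\rho')$. As a function on segments,
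\[
\|\beta^{1/\rho'}\|=1+\exp\big(N(R-E_x(\rho')/\rho')\big)\le2\le\Delta.
\]
Consider the differences $\ve=\vx'-\vx$ of the candidates with pattern $S$. By \eqref{EqSum}, the sum of $\beta(\ve)^{1/\rho'}$ over them is at most $Q^\mu2^{\delta L}$. By \eqref{EqDist}, and since the rows of $W$ are distinct, each of them satisfies $\beta(\ve)^{1/\rho-1/\rho'}\le2^{-c'L}$, where $c'>0$ does not depend on $a$. Summing over $S$ gives, for large $a$,
\[
\sum_{\ve}\beta(\ve)^{1/\rho}\le Q^\mu\sum_{l\ge0}2^{-(c'-2\delta)\mu l}\le2Q^\mu.
\]
Write $\sum'$ for the sum restricted to differences coming from multiples of $g$. By \eqref{EqHash} and the second family of counts, $\sum'\beta(\ve)^{1/\rho}\le12JKQ^{\mu-\nu}$. The union and Bhattacharyya bounds apply to every message sequence, so
\[
P_{\max}\le{\sum}'\beta(\ve)\le\Big({\sum}'\beta(\ve)^{1/\rho}\Big)^\rho\le\exp(-na\rho R+o(a)).
\]
This proves (iii).\hfill$\blacksquare$

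\section{Generalizations}\label{SecGen}

\subsection{Arbitrary input alphabet and distribution}

\begin{Cor}
Let $P$ be a distribution on a finite set $\iY$ whose values are multiples of $q^{-s}$. Let $b<ns$, $R=\frac bn\log q$ and $a<K\le\kappa_aa$. There are time invariant convolutional codes, followed by one fixed letter map $\chi:\F^s\to\iY$, and universal decoders with the following property. For every $W:\iY\to\iZ$ with $E_0(1,P)\le R<\I(P,W)$,
\[
\liminf_{a\to\infty}-\frac1{na}\log P_e\ge\sup\{E_0(\rho,P):0<\rho\le1,\ \rho R<E_0(\rho,P)\}.
\]
\end{Cor}

\begin{IEEEproof}
Choose $\chi$ so that it maps the uniform distribution to $P$. With uniform input, the channel $W(z|\chi(x))$ has Gallager function $E_0(\rho,P)$. Apply Theorem \ref{ThmMain}(i), which does not require distinct rows.
\end{IEEEproof}

As $s$ grows, with $b$ and $n$ fixed, these distributions become dense.

\subsection{Fixed memory and long branches}

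In the regime of \cite{Farkas}, $a$ and $K$ are fixed and $n\to\infty$. The inner code can then be a block code. Let
\[
E_r(R,P)=\min_V\big[\DD(V\|W|P)+|\I(P,V)-R|^+\big]
\]
be the random coding exponent of constant composition block codes. Below, $p_n$ denotes polynomials in $n$ that depend only on $K$, $|\iX|$ and $|\iZ|$.

\begin{Thm}\label{ThmFixed}
Let $1\le a<K$, and let $Q=2^{nR}$ be a power of 2 with $Q\ge2^{K+2}aK$.
\begin{enumerate}
\item[(i)] For any $\iX$, $\iZ$ and any type $P$ of length $n$ on $\iX$, there are a time invariant trellis code of memory $a$ and a decoder such that for every $W$
\[
P_e\le p_n\exp\Big(-n\min_{a<l\le K}\,lE_r\big(\tfrac{l-a}lR,P\big)\Big).
\]
\item[(ii)] If $\iX=\F_2$ and $R<1$, there is a time invariant convolutional code of memory $a$ such that for every $W$, under ML decoding,
\[
P_{\max}\le\sum_{l=a+1}^K\inf_{\rho\ge1}p_n^\rho\exp\big(-n[lE_x(\rho)-\rho(l-a)R]\big).
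\]
\end{enumerate}
\end{Thm}

\begin{IEEEproof}
Take $g(D)=\prod_{i=1}^a(D-\alpha_i)$ with independent uniform $\alpha_i\in\F_Q$, and a uniform $\sigma$. Define $w_t$ as in \eqref{EqEnc} with $\nu=a$, and send $x_t=C(w_t)$, where $C:\F_Q\to\iX^n$ is chosen below. As before, $(w_0,\dots,w_{K-1})$ is uniform and independent of $g$. A nonzero polynomial of degree below $K$ is divisible by $g$ with probability at most $(K/Q)^a$.

Call $g$ \emph{good} if $\det(\alpha_i^t)_{i\in[a],t\in S}\ne0$ for every $a$-element set $S\subset\{0,\dots,K-1\}$. Each determinant is a nonzero polynomial in the $\alpha_i$ of degree at most $aK$. By the Schwartz--Zippel lemma, $g$ is good with probability at least $1-2^KaK/Q\ge3/4$. If $g$ is good, each nonzero multiple of $g$ of degree below $K$ has more than $a$ nonzero coefficients.

(i) Let all $C(w)$ have type $P$. For conditional types $V,V'$, take $w$ uniform and $z\in\iZ^n$ uniform in the $V$-shell of $C(w)$. Let $\psi(V,V')$ be the expected number of $w'\ne w$ such that $z$ lies in the $V'$-shell of $C(w')$. If the codewords are drawn independently from the type class, the mean of $\psi(V,V')$ is at most $(n+1)^{|\iX|}\exp(n[R-\I(P,V')])$. So we can fix $C$ with
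\[
\psi(V,V')\le p_n\exp(n[R-\I(P,V')])\qquad\text{for all }V,V'.
\]

The decoder maximizes the sum over $t$ of the empirical mutual informations between branch $t$ and its output. Fix a set $S$ of $l>a$ times and conditional types $V_t$, $t\in S$. The outputs have these conditional types with probability at most $\exp(-n\sum_t\DD(V_t\|W|P))$. Given this, the pairs $(w_t,z_t)$, $t\in S$, are independent and distributed as in the definition of $\psi$. Consider the message sequences whose $\vw'$ differs from $\vw$ exactly on $S$ and scores at least as high. Their conditional expected number is at most
\[
(K/Q)^a\sum_{(V'_t)}\ \prod_{t\in S}\psi(V_t,V'_t)\le p_n\exp\Big(n\Big[(l-a)R-\sum_{t\in S}\I(P,V_t)\Big]\Big),
\]
where the first sum is over $(V_t')$ with $\sum_t\I(P,V'_t)\ge\sum_t\I(P,V_t)$. Take the minimum with 1 and sum over $S$ and $(V_t)$. Both $\DD(V\|W|P)$ and $\I(P,V)$ are convex in $V$. Hence the claimed bound holds, on average over $g$ and $\sigma$, for the event that such a competitor exists with $l>a$.

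Markov's inequality for the counts by joint type, as in Step 2 above, fails with probability at most $1/3$. So some good $g$ and some $\sigma$ satisfy the bound for all $W$. For good $g$ there are no competitors with $l\le a$.

(ii) By random selection there is an $\F_2$-linear $C$ such that, for each $d$, at most $p_nQ\binom nd2^{-n}$ nonzero $w$ have an image of weight $d$. Next count the multiples of $g$, of degree below $K$, by their number $l$ of nonzero coefficients and by the total weight of their image. Choose a good $g$ for which each count is at most $p_n$ times its mean. For each $l$, the images $\ve$ of these multiples then satisfy
\[
\sum_{\ve}\beta(\ve)^{1/\rho}\le p_nQ^{-a}\big(Q\exp(-nE_x(\rho)/\rho)\big)^l.
\]
Raise this to the power $\rho$, as in Step 4, and sum over $l>a$.
\end{IEEEproof}

\begin{Rem}
For $0\le\rho\le1$ we have $E_r(R',P)\ge E_0(\rho,P)-\rho R'$ \cite{CK}. So the exponent in (i) is at least $aE_0(\rho,P)$ whenever $\rho R\le E_0(\rho,P)$. This is the conjecture of \cite{Farkas} in the regime of that paper.
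\end{Rem}

\begin{Rem}
For $a=1$ the exponent in (i) is at least \eqref{EqFarkas}. To see this, let $P$ be the law of $X\oplus Y$ for independent inputs, and substitute $V_1=V_{12}=P^*(x)P^*(y)V(z|x\oplus y)$ in \eqref{EqFarkas}. Both divergences become $\DD(V\|W|P)$, and both information terms are at most $\I(P,V)$. Thus \eqref{EqFarkas} is at most $lE_r(\frac{l-1}lR,P)$ for every $l$.

At low rates (ii) gives a strict gain. On the Z-channel with crossover probability $0.101$, \eqref{EqFarkas} never exceeds $2E_0(1)=1.204$. The exponent in (ii) tends to $-\log\beta(1)=1.654$ as $R\to0$.
\end{Rem}

\section{Outlook}

An unending message stream can be sent with our codes by restarting the encoder every $K$ branches. Under Theorem \ref{ThmMain}(ii) and (iii), the rate loss $a/K$ may tend to zero at any subexponential speed. The restarts cannot be dropped, since the factor $g$ makes the encoder catastrophic. The first error event problem of \cite{SF} for unterminated codes is therefore not settled here.

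Two further cases are not covered when the branch length is fixed. For channels that are not matched, our bounds below the cutoff rate may be smaller than Forney's exponent. Also, universal decoding is proved only for $K\le\kappa_aa$, and Lemma \ref{LemPack} gives no explicit growth rate for $\kappa_a$.

\end{document}
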